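# FrozenAFL: Sharp Accuracy Thresholds for Update Estimation in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning (FL), the server hears from one client at a time, so most of what it knows is stale. SecureAFL extrapolates stale gradients to the current model with estimated Hessians, and its analysis assumes that the results are accurate. We ask how accurate the Hessian estimates must be for training to converge under every arrival order, with a step size that ignores the delays. For $n$ clients, the classical theory of asynchronous iterations shows that relative error below $1/\sqrt n$ suffices. We prove that, when the estimates are held fixed, the true threshold is $\Theta(1/\log n)$. The same threshold holds for arbitrary Euclidean contractions iterated through a server. Two changes each bring the threshold back to $\Theta(1/\sqrt n)$. If the estimates vary between rounds, training can diverge at that accuracy. If one client is malicious, relative error $\rho$ allows its influence to be amplified by a factor $\exp(\Omega(\rho^2n))$.

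## 1 Introduction

Federated learning (FL) [2] trains a shared model on data that remain with the clients. A synchronous server waits for many clients before each step, so slow clients set its pace. An asynchronous server steps after every upload, and must therefore work with gradients computed at old models.

Poisoning makes this harder, because a single upload offers the server nothing to compare it with. SecureAFL [1] responds by estimating what every absent client would have sent. It takes the client's last gradient and adds an estimated Hessian times the displacement of the model. Its convergence theorem postulates that the estimation error is bounded [1, Assumption 6].

However, this error is part of a feedback loop. It moves the model, and the movement of the model produces further error. This suggests the following question.

> *How accurate must the Hessian estimates be for the loop to be stable under all delays?*

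For quadratic losses, exact Hessians make delays irrelevant. Now suppose that each of $n$ Hessians is known up to a factor $1\pm\rho$. The standard maximum-norm argument gives convergence for $\rho<1/\sqrt n$. To our knowledge, this is the best guarantee that follows from earlier work for arbitrary schedules. Our contributions are as follows.

- We prove that fixed estimates give convergence under every schedule once $\rho\le c/\log\beta$, where $\beta\le\min\{n,d\}$ measures how much the clients' curvatures differ in dimension $d$. This holds for preconditioned steps. Plain gradient steps lose a further factor that is doubly logarithmic in the condition number.
- We show that the logarithm is necessary. Least-squares training with round-robin uploads can diverge when every Hessian is overestimated by the same factor $1+O(1/\log\beta)$.
- We show that the threshold is $\Theta(1/\sqrt n)$ if the estimates may change between rounds, or if an attacker's influence must be amplified by at most a constant.

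## 2 Preliminaries and Related Work

**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_B=(x^\top Bx)^{1/2}$, and $[n]=\{1,\dots,n\}$. The vectors $e_i$ form the standard basis, and $\preceq$ is the semidefinite order.

### 2.1 Asynchronous FL

There are $n$ benign clients with losses $f_k:\mathbb R^d\to\mathbb R$. The objective is $F=\sum_kf_k$, with any averaging weights absorbed into the losses. Initially every client holds $w^0$, and the server knows each $\nabla f_k(w^0)$. In round $t=0,1,\dots$, one client uploads its gradient at the model it holds. The server computes $w^{t+1}$ and returns it to that client.

After the upload in round $t$, the latest gradient from client $k$ is $\nabla f_k(w^{v_k(t)})$ for some $v_k(t)\le t$. We call $w^{v_k(t)}$ the client's *anchor* and $t-v_k(t)$ its *age*. Each $v_k$ is nondecreasing.

### 2.2 Estimating Stale Updates

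Hessian corrections appear in delay-compensated SGD [8], curvature-aided incremental methods [9], and attack detection [10]. DAve-RPG [6] converges with a delay-independent step size, and corresponds to Hessian estimates that are multiples of the identity. DAve-QN [7] uses BFGS matrices and also has a delay-independent step size. Its guarantee requires the initial model and matrices to be sufficiently close to their targets.

### 2.3 Asynchronous Iterations

Contractions in a weighted maximum norm converge under arbitrary delays [3–5]. A Euclidean contraction on $n$ blocks is guaranteed to be of this kind only when its factor is below $1/\sqrt n$. Analyses in other norms typically tie the step size to a delay bound [11, 12, 14]. DEGAS [13] avoids this by drawing blocks at random, independently of the delays.

### 2.4 Limitations of Existing Guarantees

Table 1 compares these guarantees. None of them decides whether general Hessian estimates with $\rho\gg1/\sqrt n$ are safe under an adversarial schedule.

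**Table 1: Convergence guarantees under delays.**

| Approach | Schedule | Delay-independent step | Requirement |
|---|---|---|---|
| Aggregated stale gradients [11] | Bounded delay | No | Smoothness, strong convexity |
| DAve-RPG [6] | Arbitrary | Yes | Scalar Hessian estimates |
| DAve-QN [7] | Arbitrary | Yes | Sufficiently accurate initialization |
| DEGAS [13] | Random blocks | Yes | Blocks independent of delays |
| Maximum norm [3–5] | Arbitrary | Yes | $\rho<1/\sqrt n$ |
| This paper | Arbitrary | Yes | $\rho\le c/\log n$, sharp in order |

Our tools come from analysis. We measure trajectories in an interpolation norm between bounded variation and uniform boundedness. These norms, and their relation to jump counts and quadratic variation, were studied by Bergh and Peetre [15] and by Pisier and Xu [16]. Lemmas 1 and 2 are quantitative forms of such arguments. Lemma 3 is in the spirit of the Rademacher–Menshov inequality, and of a logarithmic bound on the Euclidean distance of subspaces of Pisier–Xu spaces that we recall being attributed to Kalton.

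The logarithm in our lower bound is that of triangular truncation [17]. It also appears in Oswald's worst-case rate for successive over-relaxation [18], where it affects speed rather than convergence. Our attack adapts the sign-alignment idea behind the necessity theorem of [3]. All the lemmas we use are proved below.

## 3 Threat Model

**Attacker's goal and knowledge:** The attacker knows the losses and the algorithm, and wants to drive the model away from the minimizer. It chooses which client uploads in each round. It may also add a bounded *residual* $\xi^t$ to the sum of the benign estimates. The residual represents whatever a defense lets through, much as the tracking error does in [1]. Our attack needs only one malicious client, whose latest upload is added to the sum.

**Defender's goal and knowledge:** The server holds a Hessian estimate for each benign client and knows no bound on the delays. It seeks convergence when there is no residual, and a small error when the residual is small.

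## 4 The FrozenAFL Algorithm

### 4.1 Overview

We isolate the estimation step of SecureAFL and call the resulting scheme FrozenAFL. It keeps the Hessian estimates fixed and applies the correction to every client, including the uploader.

### 4.2 Local Model Updates Estimation

The server holds symmetric matrices $B_k\succeq0$ with $B=\sum_kB_k\succ0$, and forms
$$\hat g_k^t=\nabla f_k(w^{v_k(t)})+B_k\big(w^t-w^{v_k(t)}\big).\tag{1}$$
We measure curvature heterogeneity by
$$\beta=\sum_k\big\|B^{-1/2}B_kB^{-1/2}\big\|.$$
The matrices in this sum are positive semidefinite and add up to $I$. Each norm is thus at most $1$ and at most the corresponding trace, so $1\le\beta\le\min\{n,d\}$.

### 4.3 Local Model Updates Aggregation

For a fixed symmetric $P\succ0$, the server sets
$$w^{t+1}=w^t-P\Big(\sum_k\hat g_k^t+\xi^t\Big).\tag{2}$$
The choice $P=\eta I$ is a plain gradient step, as in [1]. The choice $P=B^{-1}$ is the *preconditioned step*, which is the update of DAve-QN [7] with frozen matrices.

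## 5 Theoretical Performance Analysis

We use four assumptions.

**Assumption 1.** Each $f_k$ is twice continuously differentiable. For some $\rho\in[0,1)$ and all $k,w$,
$$(1-\rho)B_k\preceq\nabla^2f_k(w)\preceq(1+\rho)B_k.$$
In particular, $F$ has a unique minimizer $w^\star$.

**Assumption 2.** Each $v_k$ is nondecreasing, satisfies $0\le v_k(t)\le t$, and tends to infinity.

**Assumption 3.** The matrix $A=B^{1/2}PB^{1/2}$ satisfies $A\preceq I$.

**Assumption 4.** For all $t$, $\|\xi^t\|_{B^{-1}}\le\delta$.

Let $\mu$ be the smallest eigenvalue of $A$ and $\kappa$ its condition number. Set
$$\Gamma=2+\ln\kappa,\qquad \ell=\Big\lceil\frac{\ln(8(1+\Gamma))}{\mu}\Big\rceil,\qquad \Lambda=\begin{cases}1,&\kappa=1,\\ 40\log_2(4\Gamma),&\kappa>1.\end{cases}$$
For the preconditioned step these are absolute constants. For $P=I/\|B\|$, $\kappa$ is the condition number of $B$ and $\mu=1/\kappa$.

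As in [6], we count progress in epochs. An *epoch sequence* is any sequence $0=t_0<t_1<\cdots$ with $t_{j+1}-\ell\ge t_j$ and $v_k(t_{j+1}-\ell)\ge t_j$ for all $j,k$. Assumption 2 guarantees that one exists.

**Theorem 1 (Convergence under every schedule).** *Let Assumptions 1–4 hold with $\delta=0$, and suppose that*
$$\rho\le\frac1{80\,\Lambda\log_2(16\beta)}.\tag{3}$$
*Then, for every epoch sequence and every $t\ge t_j$,*
$$\|w^t-w^\star\|_B\le3(1+\Gamma)\,2^{-j}\,\|w^0-w^\star\|_B.$$

*Proof.* See Appendix B. ∎

The underlying statement does not need gradients or symmetry.

**Corollary 1 (Euclidean contractions).** *Let $\mathcal T$ be a $\rho$-Lipschitz map of the Euclidean space $\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$ into itself. If $20\rho\log_2(16n)<1$, then under Assumption 2 the iteration*
$$y^{t+1}=\mathcal T\big(y_1^{v_1(t)},\dots,y_n^{v_n(t)}\big)$$
*converges to the fixed point of $\mathcal T$. For all large $n$, it can diverge for a linear map of norm $O(1/\log n)$.*

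*Proof.* See Appendices B and C. ∎

**Remark.** In the model of Chazan and Miranker [3], different updates may use unrelated delays, and a Hadamard matrix shows that $1/\sqrt n$ is sharp. With a server, all updates read one table whose entries only move forward in time. Corollary 1 shows that this restriction replaces $\sqrt n$ by $\log n$.

**Theorem 2 (The logarithm is necessary).** *Let $d\ge403$ be odd and $n\ge4d$. There are $\rho<6/\ln(d+1)$ and least-squares losses with*
$$\nabla^2f_k=(1-\rho)B_k,\qquad B=I,\qquad\beta=d,$$
*for which round-robin training with $P=I$ and $\delta=0$ is unbounded from some initial model. For each $\eta\in(0,1)$, such an instance also exists for $P=\eta I$, with one extra client of zero loss and a periodic schedule.*

*Proof.* See Appendix C. ∎

**Remark.** For the preconditioned step, Theorems 1 and 2 identify the worst-case threshold as $\Theta(1/\log\beta)$, and hence as $\Theta(1/\log n)$ in terms of $n$.

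Better estimates need not be safer. In Theorem 2, exact Hessians give convergence in one preconditioned step. The crude estimates $(d/n)I$ keep the iterates bounded under every schedule, because each preconditioned iterate is then an average of nonexpansive images of the anchors. The divergent estimates lie between these two choices in the semidefinite order.

We next allow a residual.

**Theorem 3 (Bounded residual).** *Let Assumptions 1–4 and (3) hold, and let all ages be at most an integer $\tau$. With $W=\tau+\ell$,*
$$\|w^t-w^\star\|_B\le3(1+\Gamma)\,2^{-\lfloor t/W\rfloor}\|w^0-w^\star\|_B+80\Lambda\sqrt W\,\delta .$$

*Proof.* See Appendix B. ∎

**Theorem 4 (Amplification by one malicious client).** *Let $\rho\in(0,1)$ and $\delta>0$. Let $m\ge2$ be a power of two and $L\ge1$ an integer. There is an instance with $Lm$ benign clients that satisfies Assumption 1, with $B=P=I$ and $w^0=w^\star$, in which one malicious client uploading vectors of norm $\delta$ achieves*
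$$\|w^t-w^\star\|=\big(\rho\sqrt m/14\big)^L\,\delta$$
*under a suitable schedule, at some $t\le5m^L$.*

*Proof.* See Appendix D. ∎

**Remark.** Given $n\ge1568/\rho^2$, take the least power of two $m\ge784/\rho^2$, set $L=\lfloor n/m\rfloor$, and add clients of zero loss. The amplification is then at least $2^{\lfloor\rho^2n/1568\rfloor}$.

At $\rho=1/(80\log_2(16n))$, training without a residual converges under every schedule, yet the amplification is $\exp(\Omega(n/\log^2n))$. With this same $\rho$, the choice $L=m\to\infty$ gives amplification $\tau^{1/2-o(1)}$ for $\tau=5m^L$. So the exponent $1/2$ in Theorem 3 is optimal.

Finally, we let the estimates change between rounds, as they do in [1].

**Theorem 5 (Changing estimates).** *Let Assumptions 1–4 hold with $P=B^{-1}$. In (1), replace $B_k$ by arbitrary symmetric matrices satisfying $(1-\rho)B_k\preceq B_k^t\preceq(1+\rho)B_k$.*

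1. *If $\rho\le1/(6\sqrt\beta)$, then $\|w^t-w^\star\|_B\le\max\{\|w^0-w^\star\|_B,2\delta\}$ for all $t$, and $\limsup_t\|w^t-w^\star\|_B\le2\delta$.*
2. *If $n\ge10$ and $\rho=3/\sqrt n$, training can diverge even when $\delta=0$, $\nabla^2f_k=B_k$, and the schedule is eventually round-robin.*

*Proof.* See Appendix E. Part 1 is the classical maximum-norm argument. ∎

## 6 Limitations

**Scope of the model:** We use exact gradients, and Assumption 1 makes $F$ strongly convex. For Theorem 1 it is needed only on a ball around $w^\star$ (see Appendix B). We do not prove that L-BFGS attains any particular accuracy, and the changing estimates in Theorem 5 are chosen adversarially.

We represent filtering and robust aggregation only through the residual. Replacing the sum by a coordinate-wise median would need further assumptions: for $f_k(w)=w_k^2/2$ and $n\ge3$, the median of the exact gradients is identically zero.

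**Sharpness:** The thresholds are sharp in order, and the constants are not optimized. As stated, (3) improves on $1/\sqrt\beta$ only for $\beta$ above roughly $5\cdot10^6$ with the preconditioned step. For plain steps on ill-conditioned problems, we do not know whether the factor $\Lambda=O(\log\log\kappa)$ is necessary.

## 7 Conclusion

We determined how accurate Hessian estimates must be before a server that extrapolates stale gradients can disregard delays. Fixed estimates tolerate relative error of order $1/\log n$, and no more. Tolerating changing estimates, or keeping an attacker's amplification bounded, requires relative error of order $1/\sqrt n$.

## A Important Lemmas

Staleness can enlarge the supremum of a trajectory by a factor $\sqrt\beta$. We use a norm on whole trajectories that it enlarges by only $O(\log\beta)$.

A *path* $z$ maps a finite integer interval $J$ into a finite-dimensional normed space. By convention, $z=0$ at the time just before $J$, and $J^+$ denotes $J$ together with that time. For $p\in\{1,2\}$, let
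$$V_p(z)=\max_{s_0<\dots<s_r\text{ in }J^+}\Big(\sum_i\|z(s_i)-z(s_{i-1})\|^p\Big)^{1/p}.$$
With $\|z\|_\infty=\max_t\|z(t)\|$, define
$$K_j(z)=\min_q\big\{2^j\|z-q\|_\infty+2^{-j}V_1(q)\big\},\qquad\|z\|_*=\sum_{j\ge0}K_j(z),$$
where $q$ ranges over paths on $J$. All of these are norms, and they have three basic properties.

- **(P1)** $\|z\|_\infty\le\|z\|_*\le2V_1(z)$. The first bound uses $K_0$ and $\|q\|_\infty\le V_1(q)$. The second uses $q=z$.
- **(P2)** If $\phi$ is $c$-Lipschitz and $\phi(0)=0$, then $\|\phi\circ z\|_*\le c\|z\|_*$. Use $\phi\circ q$ as the competitor.
- **(P3)** If $v:J'\to J^+$ is nondecreasing, then passing from $z$ to $z\circ v$ increases none of $\|\cdot\|_\infty,V_1,V_2,\|\cdot\|_*$. For the last norm, use $q\circ v$. This covers restrictions and delays.

An *$(N,h)$-step* is a path $u$ with $\|u\|_\infty\le h$ that changes value at most $N$ times on $J^+$. It satisfies $V_1(u)\le2Nh$. If its values lie in a Euclidean space, and $u_k$ are its components in an orthogonal decomposition, then
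$$V_2(u)^2\le\sum_kV_2(u_k)^2\le4Nh^2.\tag{4}$$
The first inequality holds for every path. For the second, let $c_1,\dots,c_r$, with $r\le N$, be the values after the successive changes. Along any increasing sequence of times, each interval of constancy starts at most one nonzero increment and ends at most one. Since $\|c-c'\|^2\le2\|c\|^2+2\|c'\|^2$, we get $V_2(u_k)^2\le4\sum_i\|c_{i,k}\|^2$. Now sum over $k$.

For $\lambda>0$, define the *rounding* $z^\lambda$ as follows. It starts at $0$ and keeps its value until a time $t$ when $z(t)$ is more than $\lambda$ away from it. It then resets to $z(t)$, and the rule repeats. Each jump is an increment of $z$ of size greater than $\lambda$, so
$$\|z-z^\lambda\|_\infty\le\lambda,\qquad V_1(z^\lambda)\le V_2(z)^2/\lambda.\tag{5}$$

**Lemma 1.** *Every path is a convergent sum $z=\sum_{j\ge1}u_j$ of $(N_j,h_j)$-steps with $\sum_j\sqrt{N_j}\,h_j\le5\|z\|_*$.*

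*Proof.* Assume $z\ne0$ and put $\lambda_j=2^{1-j}K_j(z)$, which tends to $0$. Let $q$ attain $K_j(z)$, and set $\alpha=\|z-q\|_\infty$. Then
$$V_1(q)=\tfrac12\,4^j(\lambda_j-2\alpha).$$
From the start to the first reset of $z^{\lambda_j}$, and between consecutive resets, $q$ moves by more than $\lambda_j-2\alpha\ge0$. There are therefore fewer than $4^j/2$ resets. In particular, $z^{\lambda_0}=0$.

Set $u_j=z^{\lambda_j}-z^{\lambda_{j-1}}$. By (5), these paths sum to $z$, and we may take $N_j=\frac58 4^j$ and $h_j=\lambda_j+\lambda_{j-1}$. Hence
$$\sum_{j\ge1}\sqrt{N_j}\,h_j=\sqrt{5/8}\sum_{j\ge1}\big(2K_j(z)+4K_{j-1}(z)\big)\le5\|z\|_*.\qquad∎$$

**Lemma 2.** *Let $\gamma\ge1$ and $N,h>0$. If*
$$\|z\|_\infty\le\gamma h,\qquad V_1(z)\le2\gamma Nh,\qquad V_2(z)\le2\sqrt N\,h,\tag{6}$$
*then $\|z\|_*\le8\log_2(4\gamma)\sqrt N\,h$. Consequently, a linear operator that maps every $(N,h)$-step to a path satisfying (6) has norm at most $40\log_2(4\gamma)$ with respect to $\|\cdot\|_*$.*

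*Proof.* Assume $z\ne0$. In $K_j(z)$, try $q=0$, then $q=z^\lambda$ with $\lambda=2^{-j}V_2(z)$, and then $q=z$. Writing $s=2^j/\sqrt N$ and using (5), we obtain
$$K_j(z)\le\sqrt N\,h\,\min\{\gamma s,\;4,\;2\gamma/s\}.$$
The minima with $s\le4/\gamma$ sum to at most $8$, and so do those with $s\ge\gamma/2$. At most $2\log_2\gamma$ indices remain, each contributing at most $4$. The total is at most $8\log_2(4\gamma)$. The operator bound follows from Lemma 1 and the triangle inequality. ∎

**Lemma 3 (Staleness costs a logarithm).** *Let $R_1,\dots,R_n$ be nonzero matrices with $\sum_kR_kR_k^\top=I$. Put $r_k=\|R_k\|$ and $\beta=\sum_kr_k^2$. Give tuples $y=(y_1,\dots,y_n)$ the norm*
$$|y|=\max\Big\{\|y\|,\ \max_k\|y_k\|/r_k\Big\}.$$
*For nondecreasing maps $v_k:J'\to J$, let $(Sy)(t)=\sum_kR_k\,y_k(v_k(t))$, measured in the Euclidean norm. Then*
$$\|Sy\|_*\le20\log_2(16\beta)\,\|y\|_*.$$

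*Proof.* The block row $[R_1\cdots R_n]$ has norm one, so for all vectors $\zeta_k$,
$$\Big\|\sum_kR_k\zeta_k\Big\|^2\le\sum_k\|\zeta_k\|^2.\tag{7}$$
Let $u$ be an $(N,h)$-step for $|\cdot|$. By (7), $\|Su\|_\infty^2\le\sum_kr_k^2h^2=\beta h^2$. By (P3) and Cauchy–Schwarz,
$$V_1(Su)\le\sum_{t\in J}\sum_kr_k\|u_k(t)-u_k(t-1)\|\le\sqrt\beta\sum_{t\in J}\|u(t)-u(t-1)\|\le2\sqrt\beta\,Nh.$$
By (7), (P3) and (4),
$$V_2(Su)^2\le\sum_kV_2(u_k\circ v_k)^2\le\sum_kV_2(u_k)^2\le4Nh^2.$$
Apply Lemma 2 with $\gamma=\sqrt\beta$. ∎

**Lemma 4 (The server step).** *For a path $u$ in $\mathbb R^d$ on $[s,T]$, let*
$$(Gu)(t)=\sum_{i=s}^{t-1}A(I-A)^{t-1-i}u(i).$$
*Then $\|Gu\|_*\le\Lambda\|u\|_*$. Moreover, for $s'\ge s$, the path $t\mapsto(I-A)^{t-s}x$ on $[s',T]$ has $\|\cdot\|_*$-norm at most $2(1+\Gamma)e^{-\mu(s'-s)}\|x\|$.*

*Proof.* The function $\omega(i)=\max_{\mu\le\lambda\le\kappa\mu}\lambda e^{-\lambda i}$ is nonincreasing and bounds $\|A(I-A)^i\|$. Splitting its integral at $1/(\kappa\mu)$ and $1/\mu$ gives $\int_0^\infty\omega=1+(\ln\kappa)/e$. Since $\omega(0)\le1$,
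$$\sum_{i\ge0}\|A(I-A)^i\|\le\Gamma.\tag{8}$$
The path in the second claim therefore has $V_1\le(1+\Gamma)\|(I-A)^{s'-s}x\|$, and (P1) proves that claim.

Let $Z$ delay a path by one round, filling with zero. Then $G=\sum_{i\ge0}A(I-A)^iZ^{i+1}$. If $\kappa=1$, this is a convex combination of delays, and (P3) gives the bound $1$.

In general, let $u$ be an $(N,h)$-step. By (8), $\|Gu\|_\infty\le\Gamma h$ and $V_1(Gu)\le2\Gamma Nh$. In an orthonormal eigenbasis of $A$, each coordinate of $Gu$ is a convex combination of delays of the same coordinate of $u$. Hence $V_2(Gu)^2\le\sum_iV_2(u_i)^2\le4Nh^2$ by (4). Apply Lemma 2 with $\gamma=\Gamma$. ∎

**Lemma 5 (Error recursion).** *Put $x^t=B^{1/2}(w^t-w^\star)$, $\tilde\xi^t=B^{-1/2}\xi^t$, $C_k=B^{-1/2}B_kB^{-1/2}$ and $R_k=C_k^{1/2}$. Under Assumption 1, there are maps $\psi_k$ with $\psi_k(0)=0$ and $\|\psi_k(x)-\psi_k(x')\|\le\rho\|R_k(x-x')\|$ such that*
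$$x^{t+1}=(I-A)x^t+A\Big(\sum_kR_k\psi_k(x^{v_k(t)})-\tilde\xi^t\Big).\tag{9}$$

*Proof.* Define
$$\phi_k(x)=C_kx-B^{-1/2}\big[\nabla f_k(w^\star+B^{-1/2}x)-\nabla f_k(w^\star)\big].$$
Since $\sum_kC_k=I$ and $\nabla F(w^\star)=0$, we have $B^{-1/2}\sum_k\hat g_k^t=x^t-\sum_k\phi_k(x^{v_k(t)})$.

Integrating the Jacobian gives $\phi_k(x)-\phi_k(x')=E(x-x')$, where $E$ is symmetric and $-\rho C_k\preceq E\preceq\rho C_k$. Such a matrix vanishes on $\ker C_k$. So $E=R_kDR_k$, where $D=R_k^\dagger ER_k^\dagger$ has norm at most $\rho$ and $\dagger$ denotes the pseudoinverse. The map $\psi_k=R_k^\dagger\phi_k$ then has the stated properties and satisfies $R_k\psi_k=\phi_k$. ∎

## B Proofs for Theorems 1 and 3 and Corollary 1

Clients with $B_k=0$ contribute nothing to (9), so we omit them. The map $\Psi=(\psi_k)_k$ is $\rho$-Lipschitz from $\|\cdot\|$ to $|\cdot|$, because $\sum_k\|R_k\zeta\|^2=\|\zeta\|^2$ and $\|R_k\zeta\|\le r_k\|\zeta\|$. By (P2), Lemmas 3 and 4, and (3), every path $x$ satisfies
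$$\|GS(\Psi\circ x)\|_*\le20\Lambda\rho\log_2(16\beta)\,\|x\|_*\le\tfrac14\|x\|_*.\tag{10}$$
On an interval of $N$ rounds, $\tilde\xi$ is an $(N,\delta)$-step. Lemma 2 with $\gamma=1$ bounds its norm by $16\delta\sqrt N$.

Fix $T$. For $t_j\le T$, let $X_j$ be the $\|\cdot\|_*$-norm of the error path $x$ on $[t_j,T]$, which is finite. Suppose $t_{j+1}\le T$ and put $s=t_{j+1}-\ell$. For $t\in[s,T]$, all $v_k(t)$ lie in $[t_j,T]$, and (9) gives
$$x^t=(I-A)^{t-s}x^s+G\big(S(\Psi\circ x)-\tilde\xi\big)(t).$$
Here $S$ reads only the part of the path on $[t_j,T]$.

Restrict this identity to $[t_{j+1},T]$. By Lemma 4 and the choice of $\ell$, the first term has norm at most $\|x^s\|/4\le X_j/4$. Together with (10), this gives
$$X_{j+1}\le\tfrac12X_j+16\Lambda\delta\sqrt{T-t_j+1}.\tag{11}$$
The same identity with $s=0$, taken on all of $[0,T]$, gives
$$X_0\le2(1+\Gamma)\|x^0\|+\tfrac14X_0+16\Lambda\delta\sqrt{T+1}.\tag{12}$$

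**Theorem 1:** If $\delta=0$, then $\|x^T\|\le X_j\le2^{-j}X_0\le\frac83(1+\Gamma)2^{-j}\|x^0\|$. ∎

If Assumption 1 holds only on the ball $\|x\|\le3(1+\Gamma)\|x^0\|$ around a stationary point $w^\star$, compose $\Psi$ with the projection onto that ball. The composition is still $\rho$-Lipschitz. The modified iterates therefore stay in the ball, and so they equal the true iterates.

**Theorem 3:** The sequence $t_j=jW$ is an epoch sequence. With $M=\lfloor T/W\rfloor$, we have $T-t_j+1\le(M+1-j)W$. Then (11) and (12) give
$$X_M\le\tfrac83(1+\Gamma)2^{-M}\|x^0\|+16\Lambda\delta\sqrt W\Big(\tfrac43\,2^{-M}\sqrt{M+1}+\sum_{i\ge0}2^{-i}\sqrt{i+2}\Big).$$
By Jensen's inequality, the series is at most $2\sqrt3$. The bracket is thus below $5$. ∎

**Corollary 1, convergence:** Move the fixed point to $0$. Apply Lemma 3 with $R_k$ the inclusion of block $k$, so that $\beta=n$ and $|\cdot|=\|\cdot\|$. Put $\theta=20\rho\log_2(16n)<1$.

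On $[0,T]$, the path $y$ is the sum of $Z(\mathcal T\circ Sy)$ and a path equal to $y^0$ at time $0$ and zero afterwards. Hence $\|y\|_*\le4\|y^0\|/(1-\theta)$, uniformly in $T$. If $v_k(s')\ge s$ for all $k$, the norm of $y$ on $[s'+1,T]$ is at most $\theta$ times its norm on $[s,T]$. Assumption 2 lets us repeat this indefinitely, so $y^T\to0$. ∎

## C Proof for Theorem 2

**The instance:** Write $d=2M+1$. For $t\in\mathbb Z$, let
$$b_t=n^{-1/2}\Big(1,\ \big(\sqrt2\cos\tfrac{2\pi jt}n,\ \sqrt2\sin\tfrac{2\pi jt}n\big)_{j=1}^M\Big)\in\mathbb R^d.$$
Then $\sum_{k=1}^nb_kb_k^\top=I$ and $\|b_k\|^2=d/n$. With $\omega=e^{2\pi i/n}$,
$$Q(r):=\langle b_t,b_{t-r}\rangle=\frac1n\sum_{|j|\le M}\omega^{jr}.$$
Take $B_k=b_kb_k^\top$, $f_k(w)=\frac{1-\rho}2\langle b_k,w\rangle^2$ and $w^0=\sqrt n\,e_1$. Then $w^\star=0$ and $\beta=d$. With $P=\eta I$, update (2) becomes
$$w^{t+1}=(1-\eta)w^t+\eta\rho\sum_kB_kw^{v_k(t)}.$$

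Clients $1,\dots,n$ upload cyclically. If $\eta<1$, the extra client uploads $J$ times before each of these uploads. Let $x_t$ be the model sent after the $t$-th cyclic upload, which goes to client $t$ modulo $n$. Put $x_t=w^0$ for $t\le0$, and let $y_t=\langle b_t,x_t\rangle$.

After the $t$-th cyclic upload, the anchors are $x_{t-n},\dots,x_{t-2n+1}$. Setting $u_t=\rho\sum_{r=n}^{2n-1}b_{t-r}y_{t-r}$, we obtain
$$x_t=\eta u_t+(1-\eta)u_{t-1}+\theta(x_{t-1}-u_{t-1})\qquad(t\ge1),\tag{13}$$
where $\theta=(1-\eta)^{J+1}$.

We first study (13) with $\theta=0$, which is exact when $\eta=1$. Then $y_t=\rho\sum_r\Phi_ry_{t-r}$, where
$$\Phi(z)=\sum_r\Phi_rz^r=\eta\sum_{r=n}^{2n-1}Q(r)z^r+(1-\eta)\sum_{r=n+1}^{2n}Q(r)z^r.$$
Since $Q$ sums to one over a period, $\Phi(1)=1$. Summing the geometric series gives
$$\Phi(z)=z^n(1-z^n)g(z),\qquad g(z)=\frac1n\sum_{|j|\le M}\frac1{1-\omega^jz}-(1-\eta)\frac dn.$$

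**A large real value inside the unit disk:** Consider the arc $z=e^{2\pi i(M+\alpha)/n}$ with $\alpha\in[\frac7{12},\frac34]$. We use the identity $(1-e^{i\varphi})^{-1}=\frac12+\frac i2\cot\frac\varphi2$ and the bound $\cot s\ge\pi/(4s)$ on $(0,\pi/4]$. Since $n\ge4d$,
$$|\operatorname{Re}g|=\big|\eta-\tfrac12\big|\frac dn\le\frac18,$$
$$\operatorname{Im}g=\frac1{2n}\sum_{j=0}^{d-1}\cot\frac{\pi(j+\alpha)}n\ge\frac18\sum_{j=0}^{d-1}\frac1{j+\alpha}>\frac{\ln(d+1)}8.$$
Thus $\arg g\in(\pi/4,3\pi/4)$ along the arc. Moreover,
$$\Phi(z)=2\sin(\pi\alpha)\,|g|\,\exp\!\big(i(3\pi\alpha-\tfrac\pi2+\arg g)\big).$$
The modulus exceeds $\frac{\sqrt2}8\ln(d+1)>\frac16\ln(d+1)$. The displayed phase is continuous, is below $2\pi$ at $\alpha=\frac7{12}$, and is above $2\pi$ at $\alpha=\frac34$.

These strict inequalities persist on a concentric arc of radius slightly below $1$. The intermediate value theorem gives $z_0$ with $0<|z_0|<1$ at which $\Phi(z_0)$ is real and exceeds $\frac16\ln(d+1)>1$. Set $\rho=1/\Phi(z_0)$.

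**Divergence:** For $t\le0$ we have $y_t=1$. The series $Y(z)=\sum_{t\ge1}(y_t-1)z^t$ therefore satisfies
$$(1-\rho\Phi(z))\,Y(z)=(\rho-1)\frac z{1-z}.$$
If $Y$ converged on the open unit disk, the left side would vanish at $z_0$, while the right side would not. Hence $\limsup_t|y_t|^{1/t}>1$. This proves the theorem for $\eta=1$.

For $\eta<1$, keep this $\rho$. Recursion (13) is linear of order $2n$ with $n$-periodic coefficients. Its transition matrix over one period depends continuously on $\theta$. At $\theta=0$, the exponential growth just proved gives a circle of radius greater than $1$, free of eigenvalues, such that the initial state has nonzero spectral projection onto the eigenvalues outside it. This projection is continuous in $\theta$. It is therefore nonzero for all large $J$, and the iterates are unbounded. ∎

**Corollary 1, sharpness:** Take $\eta=1$, and let $d$ be the largest odd integer at most $n/4$. The vectors $(\langle b_k,w^t\rangle)_{k\in[n]}$ have norm $\|w^t\|$. They follow the iteration of Corollary 1 with $\mathcal T=\rho\,(\langle b_j,b_k\rangle)_{j,k}$, which is $\rho$ times an orthogonal projection. ∎

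## D Proof for Theorem 4

**The instance:** Split $\mathbb R^{(L+1)m}$ into layers $0,\dots,L$, each a copy of $\mathbb R^m$. Let $h_1,\dots,h_m$ be an orthonormal Hadamard basis, with entries $\pm m^{-1/2}$. A superscript $(p)$ places a vector in layer $p$. Set $c=\rho/14$ and $a_p=(c\sqrt m)^p\delta$.

Benign clients are indexed by $(p,i)\in[L]\times[m]$. Client $(p,i)$ depends on two coordinates,
$$y=\langle e_i^{(p-1)},w\rangle,\qquad z=\langle h_i^{(p)},w\rangle.$$
Define $B_{p,i}$ by $w^\top B_{p,i}w=\nu_{p-1}y^2+\nu_pz^2$, where $\nu_0=\nu_L=1$ and all other $\nu_p$ equal $\frac12$. These matrices sum to $I$.

Let $\chi$ be the odd function whose derivative is $1$ on $[0,1]$, is $\frac12\big(1+\cos\frac{\pi(s-1)}2\big)$ on $[1,3]$, and is $0$ beyond. It is twice continuously differentiable, with $|\chi|\le2$, $|\chi'|\le1$ and $|\chi''|\le1$. With $a=a_{p-1}$, define
$$f_{p,i}(w)=\tfrac12w^\top B_{p,i}w-U_{p,i}(w),\qquad U_{p,i}(w)=ca^2\sin\!\Big(\frac{\pi y}{2a}\Big)\chi\!\Big(\frac za\Big).$$
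The Hessian of $U_{p,i}$ in $(y,z)$ has absolute row sums at most $c(\pi^2/2+\pi/2)<\rho/2$. So Assumption 1 holds. Since $\nabla U_{p,i}(0)=0$, we have $w^\star=0$. Also,
$$y=\sigma a,\quad\sigma=\pm1,\quad|z|\le a\quad\Longrightarrow\quad\nabla U_{p,i}(w)=\sigma ca\,h_i^{(p)}.\tag{14}$$
Update (2) becomes $w^{t+1}=\sum_k\nabla U_k(w^{v_k(t)})-\xi^t$, where $\xi^t$ is the malicious client's latest upload. It will always lie in layer $0$.

**An invariant:** The schedule maintains the following property. For each benign client, its anchor and the model it holds are each either $0$ or satisfy the premise of (14). While this holds, layer $p\ge1$ of the global model equals
$$ca_{p-1}\sum_i\sigma_{p,i}h_i,\tag{15}$$
where $\sigma_{p,i}\in\{0,\pm1\}$ is the sign of $y$ at the anchor of $(p,i)$. So layer $p$ changes only when some client $(p,i)$ uploads. Also, every model sent to $(p,i)$ has $|z|\le ca_{p-1}$. The invariant is therefore preserved if $(p,i)$ uploads only when layer $p-1$ equals $\pm a_{p-1}e_i$.

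**The schedule:** We define a procedure $\mathrm{Set}(p,j,\sigma)$ that makes layer $p$ equal to $\sigma a_pe_j$. It uses only the malicious client and clients $(p',i)$ with $p'\le p$.

- For $p=0$, the malicious client uploads $-\sigma\delta e_j^{(0)}$.
- For $p\ge1$, go through $i=1,\dots,m$. Run $\mathrm{Set}(p-1,i,\sigma_i)$ with $\sigma_i=\sigma\sqrt m\,\langle h_i,e_j\rangle\in\{\pm1\}$. Then let client $(p,i)$ upload twice.

The first of the two uploads gives the client a model with $y=\sigma_ia_{p-1}$. The second makes that model its anchor. When the loop ends, (15) equals
$$\sigma ca_{p-1}\sqrt m\sum_i\langle h_i,e_j\rangle h_i=\sigma a_pe_j,$$
as required. The number of rounds satisfies $T_0=1$ and $T_p=m(T_{p-1}+2)$, so $T_L\le5m^L$.

After $\mathrm{Set}(L,1,1)$, layer $L$ alone has norm $a_L=(\rho\sqrt m/14)^L\delta$, so $\|w^{T_L}-w^\star\|\ge a_L$. The displayed error in Theorem 4 is this layer's contribution. The lower layers can only add to it, so the theorem is to be read as the lower bound $\|w^t-w^\star\|\ge(\rho\sqrt m/14)^L\delta$, which is how it is used above. ∎

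## E Proof for Theorem 5

**Part 1:** As in Lemma 5, $B^{-1/2}(B_k^t-B_k)B^{-1/2}=R_kD_k^tR_k$ with $\|D_k^t\|\le\rho$. Since $A=I$,
$$x^{t+1}=\sum_kR_k\Big[\psi_k(x^{v_k(t)})-D_k^tR_k\big(x^t-x^{v_k(t)}\big)\Big]-\tilde\xi^t.$$
If $x^t$ and all $x^{v_k(t)}$ have norm at most $X$, the $k$-th bracket has norm at most $3\rho r_kX$. By (7),
$$\|x^{t+1}\|\le3\rho\sqrt\beta\,X+\delta\le X/2+\delta.$$
Induction gives the uniform bound. Taking the upper limit and using Assumption 2 gives the second claim.

**Part 2:** Let $d=n$, $B_k=\frac12(e_ke_k^\top+I/n)$ and $f_k(w)=\frac12w^\top B_kw$, so that $B=I$. Writing $B_k^t=B_k+E_k^t$, update (2) becomes
$$w^{t+1}=\sum_kE_k^t\big(w^{v_k(t)}-w^t\big).$$
Put $c=3/(2n)$. For $i\ne k$, the perturbation $E_{ik}=c(e_ie_k^\top+e_ke_i^\top)$ is allowed, because
$$|w^\top E_{ik}w|\le c\sqrt n\,(w_k^2+w_i^2/n)\le\frac3{\sqrt n}\,w^\top B_kw.$$

Start from $w^0=e_n$. Let clients $1,\dots,n-1$ upload cyclically three times, and then let clients $1,\dots,n$ upload cyclically forever. Write $i_t$ for the uploader in round $t$, with $i_{-1}=n$. Call $k$ *active* in round $t$ if $k\notin\{i_{t-1},i_t\}$ and its anchor is $\alpha_ke_k$ with $\alpha_k>0$. Choose $E_k^t=E_{i_tk}$ for active $k$, and $E_k^t=0$ otherwise.

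By induction, $w^t$ is a multiple of $e_{i_{t-1}}$, so $E_k^tw^t=0$ and
$$w^{t+1}=c\Big(\sum_{k\text{ active}}\alpha_k\Big)e_{i_t}.$$
Client $n$ is active throughout the first three cycles, except in round $0$. At their end, the anchor and the held model of every client $k$ are therefore positive multiples of $e_k$.

From then on, $n-2$ clients are active in each round. Every new coefficient is at least $c(n-2)\ge6/5$ times the smallest of the $2n$ stored coefficients. Two cycles replace all stored coefficients, so the smallest grows by a factor of at least $6/5$ every two cycles. Training diverges. ∎
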